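\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\pl}{\mathfrak{p}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sle}{\le_{\Sigma}}
\newcommand{\pf}{\medskip\noindent\emph{Proof:} }
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\LARGE \bf
Sum of squares relaxations are exact for input-to-state stability of accessible discrete-time polynomial systems with algebraic coefficients
}
\author{Claude}
\date{Autonomous unpublished manuscript}

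\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study discrete-time polynomial systems with real algebraic (for instance, rational) coefficients, an equilibrium at the origin, and a disturbance that enters in an arbitrary polynomial way. If the output from the origin is uniformly bounded for every bound on the disturbance, we show that it is a Volterra series of finite degree. Bounded-input bounded-output stability of these systems is therefore decidable. If such a system is also accessible from the disturbance, it is input-to-state stable exactly when a sum of squares program of some degree is feasible. This gives necessary and sufficient conditions for learning, from noise-free data with algebraic entries, a polynomial controller with algebraic coefficients whose closed loop is accessible and input-to-state stable.
\end{abstract}

\section{Introduction}
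Polynomial models suit learning control for two reasons. A finite experiment carries information about the whole state space, and Lyapunov inequalities can be relaxed to sum of squares (SOS) programs. The weak point is that a failure says nothing. When the program is infeasible, the closed loop may be unstable, the degree may be too low, or the closed loop may be stable and have no SOS certificate at all.

The data-based representation of \cite{DDC} and the SOS synthesis of \cite{Prajna} were combined in \cite{Guo20} to learn global stabilizers from one experiment. Later designs cover noisy data \cite{Guo22} and input-to-state stability (ISS) \cite{Chen}. These are sufficient conditions in continuous time. The authors of \cite{Guo20} observe that feasibility depends on the vector from which the Lyapunov function is built, and \cite{Huang} exhibits simple stabilizable plants on which their strict inequality fails. Discrete-time systems are left in \cite{Guo20} as future work. For these, \cite{DRT} obtains global results when the nonlinearity can be cancelled, and regional results otherwise.

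The known converse results give little reason to expect an exact global theory. Exponentially stable polynomial vector fields have SOS Lyapunov functions on bounded regions \cite{Peet}. Globally, a polynomial Lyapunov function may not exist \cite{AKP,LiuF}, and stability of polynomial vector fields with rational coefficients is undecidable \cite{Korda,SLL}. In discrete time, boundedness under inputs of one fixed amplitude is undecidable already for bilinear systems \cite{BT}. The closest structural result is due to Sontag \cite{Sontag79,Sontag26}: a finitely realizable polynomial response in which the inputs appear with bounded powers has a state-affine realization. There, the bound on the powers is a hypothesis. This raises the questions of whether stability itself forces such a bound, and whether the SOS relaxation can miss a stable discrete-time system.

We answer these questions for systems $x^{+}=F(x,w)$ with an equilibrium at the origin and real algebraic coefficients. No structure is imposed on how $w$ enters, so it may represent actuator, sensor or process disturbances in a loop with a static or dynamic polynomial controller. The results are the following. (i) A bounded-input bounded-output (BIBO) stable response has degree at most $d^{n}\deg h$ in all past inputs together, where $n$ is the state dimension, $d$ bounds the degree of $F$, and $h$ is the output map. No growth condition on the gain is assumed. (ii) BIBO stability is decidable. (iii) For accessible systems, ISS is equivalent to feasibility of an SOS program, and also to a finite algebraic test. (iv) Given noise-free algebraic data and a degree bound, one can decide whether some polynomial controller with algebraic coefficients gives an accessible closed loop that is ISS for all plants consistent with the data.

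The proof of (i) produces a sequence of coefficients of the sensitivity of the response. Stability makes them decay faster than every exponential, while their arithmetic size forbids this. Such a comparison is standard in Diophantine approximation \cite{BG}, and the work lies in finding the coefficients. Only this step needs $F$ to have algebraic coefficients. We do not know whether the assumption can be removed.

Section~\ref{sec_prelim} collects definitions and basic facts on responses. Section~\ref{sec_degree} proves the degree bound. Section~\ref{sec_sos} derives the stability tests and their data-driven form. An example is given in Section~\ref{sec_example}, and Section~\ref{sec_conclusion} lists open problems.

\emph{Notations.} We write:
\begin{itemize}
\item[--] $|x|$: Euclidean norm, or sum of entries for a multi-index;
\item[--] $\deg$: total degree, maximized over entries, $\deg 0=-\infty$;
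\item[--] $\K[x]$, $\K(x)$: polynomials and rational functions over a field $\K$;
\item[--] $\cM[w]$: polynomials in $w$ with coefficients in $\cM$;
\item[--] $a\sle b$: the polynomial $b-a$ is SOS;
\item[--] $A\succ B$, $A\succeq B$: $A-B$ is positive definite, positive semi-definite.
\end{itemize}
A matrix is Schur if its eigenvalues lie in the open unit disc.

\section{Preliminaries}\label{sec_prelim}
This section fixes the stability notions, recalls the inequalities that we use, and introduces the degree of a response.

\subsection{Stability of polynomial systems}
Consider the system
\begin{align}\label{sys}
x^{+}=F(x,w),\qquad y=h(x),
\end{align}
where $x\in\R^{n}$, $w\in\R^{m}$, and $F$ and $h\neq0$ are polynomial vectors with $F(0,0)=0$ and $h(0)=0$. Let $d\ge1$ be an upper bound on $\deg F$.

\medskip
\begin{assumption}\label{ass_alg}
The coefficients of $F$ and $h$ are real algebraic numbers.
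\end{assumption}
\medskip

\begin{definition}(\emph{Stability and accessibility})
System \eqref{sys} is
\begin{itemize}
\item[(i)] \emph{BIBO stable} if for each $R>0$ there is $\rho(R)<\infty$ such that $|y(t)|\le\rho(R)$ for all $t$ whenever $x(0)=0$ and the input takes values in $[-R,R]^{m}$;
\item[(ii)] \emph{ISS} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal{K}$ such that all solutions satisfy $|x(t)|\le\beta(|x(0)|,t)+\gamma(\sup_{s}|w(s)|)$;
\item[(iii)] \emph{accessible} if no nonzero polynomial vanishes on all states reachable from the origin.
\end{itemize}
\end{definition}
\medskip

The next statement is a special case of the Lyapunov theorem for ISS in \cite{JW}.

\medskip
\begin{proposition}\label{prop_sos}(\emph{SOS condition for ISS})
Let $V$ be a polynomial with $V(0)=0$, and let $\sigma$ be a univariate polynomial with nonnegative coefficients and $\sigma(0)=0$. If
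\begin{equation}\label{sos}
\begin{aligned}
|x|^{2}&\sle V(x),\\
V(F(x,w))&\sle V(x)-|x|^{2}+\sigma(|w|^{2}),
\end{aligned}
\end{equation}
then \eqref{sys} is ISS.
\end{proposition}
\medskip

We call \eqref{sos} \emph{feasible} if such $V$ and $\sigma$ exist. For fixed degrees, it is a semi-definite program.

\subsection{Inequalities for polynomials}
We use the following facts.

(P1) \emph{Markov's inequality} \cite{BE}. A univariate real polynomial $g$ of degree $e$ satisfies $\max_{[-1,1]}|g'|\le e^{2}\max_{[-1,1]}|g|$.

(P2) If a real polynomial $g=\sum c_{\alpha}\xi^{\alpha}$ has degree at most $e$ and $|g|\le\rho$ on $[-R,R]^{l}$, then
\begin{align*}
\sum_{|\alpha|=e}c_{\alpha}^{2}\le(2/R)^{2e}\rho^{2}.
\end{align*}
Indeed, after setting $\xi_{i}=R\cos\phi_{i}$, the Fourier coefficient of index $\alpha$ with $|\alpha|=e$ is $(R/2)^{e}c_{\alpha}$, and Bessel's inequality applies.

Now let $\K\subset\R$ be a number field. Each place $\pl$ of $\K$ has an absolute value $|\cdot|_{\pl}$ that extends the usual or a $p$-adic absolute value of $\mathbb{Q}$. One of them is the absolute value of $\R$. ``Almost all places'' means all but finitely many. Let $\|g\|_{\pl}$ be the largest $|\cdot|_{\pl}$ of a coefficient of $g$. From \cite[Ch.~1]{BG} we take:

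(P3) \emph{Product formula}. If $0\ne\gamma\in\K$, then $|\gamma|_{\pl}=1$ at almost all places and $\prod_{\pl}|\gamma|_{\pl}^{n_{\pl}}=1$. The positive integers $n_{\pl}$ do not depend on $\gamma$.

(P4) \emph{Lemmas of Gauss and Gelfond}. If $g=g_{1}\cdots g_{k}\neq0$ in $\K[\xi_{1},\dots,\xi_{l}]$, then $\prod_{i}\|g_{i}\|_{\pl}=\|g\|_{\pl}$ at the non-archimedean places, and $\prod_{i}\|g_{i}\|_{\pl}\le3^{\,l\deg g}\|g\|_{\pl}$ at the archimedean ones.

The commutative algebra used below can be found in \cite{Eisenbud}.

\subsection{The degree of a response}
We number the inputs by age. Let $\Phi_{t}(x,w_{1},\dots,w_{t})$ be the state reached from $x$ in $t$ steps when $w_{t}$ is applied first and $w_{1}$ last. Then $\deg\Phi_{t}\le d^{t}$.

Let $\K$ be any subfield of $\R$ containing the coefficients of $F$ and $h$. Let $\mathcal{S}$ be the set of sequences $g=(g^{[t]})_{t\ge0}$, with $g^{[t]}\in\K[w_{1},\dots,w_{t}]$, such that setting $w_{t+1}=0$ in $g^{[t+1]}$ gives $g^{[t]}$. It is an integral domain under termwise operations. For $\alpha\in\mathbb{N}^{m}$, define $S_{\alpha}:\mathcal{S}\to\mathcal{S}$ by
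\begin{align}\label{shift}
g^{[t+1]}=\sum_{\alpha}w_{1}^{\alpha}\,(S_{\alpha}g)^{[t]}(w_{2},\dots,w_{t+1}).
\end{align}

The \emph{response} of $p\in\K[x]$ is the sequence $p^{[t]}=p(\Phi_{t}(0,\cdot))$. It lies in $\mathcal{S}$ because $F(0,0)=0$. The responses form a finitely generated domain $\cO$. Two polynomials have the same response exactly when they agree on the states reachable from the origin, so we also treat elements of $\cO$ as functions on those states. For an accessible system, $\cO=\K[x]$. The formula
\begin{align}\label{phi}
\varphi(p):=p(F(x,w))=\sum_{\alpha}w^{\alpha}S_{\alpha}p,
\end{align}
in which the sum is finite, defines an injective ring homomorphism $\varphi:\cO\to\cO[w]$. Set
\begin{align*}
\nu(p):=\sup_{t}\deg p^{[t]},\qquad \cA:=\{p\in\cO:\nu(p)<\infty\}.
\end{align*}
Thus $\cA$ is the algebra of responses that are Volterra series of finite degree. The degree of $p^{[t]}$ is nondecreasing in $t$, and \eqref{shift} gives
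\begin{align}\label{nu}
\nu(p)=\max_{\alpha}\big(|\alpha|+\nu(S_{\alpha}p)\big).
\end{align}
In particular, $p\in\cA$ if and only if $S_{\alpha}p\in\cA$ for all $\alpha$. For $0\ne p\in\cA$, the \emph{top form} $\bar p\in\mathcal{S}$ is the sequence of homogeneous parts of degree $\nu(p)$ of the $p^{[t]}$. Finally, let
\begin{align*}
t^{*}(D):=n+\binom{D+mn+1}{mn+1}.
\end{align*}

Item (i) below is the classical reachability argument of \cite{Sontag79}.

\medskip
\begin{lemma}\label{lem_basic}
Let $p\in\cO$ and $D\in\mathbb{N}$.
\begin{itemize}
\item[(i)] If $p^{[n]}=0$, then $p=0$.
\item[(ii)] If $p\in\cA$, then $\nu(p)=\deg p^{[n]}$.
\item[(iii)] If $\deg p^{[t^{*}(D)]}\le D$, then $\nu(p)\le D$.
\item[(iv)] If $p$ is algebraic over $\cA$, then $p\in\cA$.
\end{itemize}
\end{lemma}

\pf Let $\mathcal{G}\subset\mathcal{S}$ be a subalgebra of transcendence degree at most $n$ that is closed under every $S_{\alpha}$. The sets $I_{t}=\{g\in\mathcal{G}:g^{[t]}=0\}$ form a decreasing chain of prime ideals. Moreover, $g\in I_{t+1}$ if and only if $S_{\alpha}g\in I_{t}$ for all $\alpha$. Hence one equality $I_{t}=I_{t+1}$ implies all later ones. A chain of primes in $\mathcal{G}$ has at most $n$ strict inclusions, so $I_{n}=\bigcap_{t}I_{t}=\{0\}$. Taking $\mathcal{G}=\cO$ proves (i).

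For (ii), let $\mathcal{G}$ be generated by all top forms. By \eqref{nu}, $S_{\alpha}\bar p$ is zero or is the top form of $S_{\alpha}p$. Since $S_{\alpha}(fg)=\sum_{\beta+\gamma=\alpha}S_{\beta}f\,S_{\gamma}g$, the algebra $\mathcal{G}$ is closed under $S_{\alpha}$. Any nonzero $p_{0},\dots,p_{n}\in\cA$ satisfy a nontrivial polynomial relation. Its part of highest weighted degree, for the weights $\nu(p_{i})$, is a nontrivial relation among the $\bar p_{i}$. So $\mathcal{G}$ has transcendence degree at most $n$, and $\bar p^{[n]}\ne0$.

For (iii), assume $p\neq0$. Let $\tau$ be a new variable, and let $\mathcal{E}_{j}\subset\cO[\tau]$ be the $\K$-span of the elements
\begin{align*}
\tau^{|\alpha_{1}|+\dots+|\alpha_{i}|}S_{\alpha_{i}}\cdots S_{\alpha_{1}}p,\qquad 0\le i\le j.
\end{align*}
This increasing chain is constant after its first repetition. By (i), the map $g\mapsto g^{[n]}$ identifies $\mathcal{E}_{j}$ with a space of polynomials in $mn+1$ variables. By \eqref{shift}, the largest degree in that space is $\deg p^{[j+n]}$. For $j=t^{*}(D)-n$, the hypothesis gives $\dim\mathcal{E}_{j}\le j$. As $\dim\mathcal{E}_{0}=1$, a repetition has occurred, and $\deg p^{[t]}\le D$ for all $t$.

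For (iv), let $a_{0}p^{e}+\dots+a_{e}=0$ with $a_{i}\in\cA$ and $a_{0}\ne0$. For $t\ge n$ we have $a_{0}^{[t]}\ne0$. Comparing degrees gives $\deg p^{[t]}\le\max_{i}\nu(a_{i})$.
\eop

\begin{remark}(\emph{Checking accessibility})\label{rem_acc}
By Lemma~\ref{lem_basic}(i), system \eqref{sys} is accessible if and only if the Jacobian of $\Phi_{n}(0,\cdot)$ has rank $n$ at some point. This holds, in particular, if the linearization at the origin is controllable from $w$.
\end{remark}

\section{Stable Responses Have Finite Degree}\label{sec_degree}
If $F$ and $h$ have integer coefficients, (P2) with $R=4$ bounds the degree of a stable response at once. This argument fails as soon as denominators appear. For the system $x_{1}^{+}=x_{1}/2+w$, $x_{2}^{+}=x_{1}x_{2}+w$, the coefficient of $w_{t}^{t}$ in $x_{2}^{[t]}$ is $2^{-(t-1)(t-2)/2}$, which is too small to reveal any instability. We need coefficients that are at worst exponentially small in the degree of their monomials. We find them in the sensitivity of the output to the initial state.

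In this section Assumption~\ref{ass_alg} holds and $\K$ is a number field.

\subsection{A module of sensitivities}
We first discard the sensitivities that come from $\cA$, or that do so after finitely many steps.

\medskip
\begin{lemma}\label{lem_module}
There are a finitely generated torsion-free $\cO$-module $\cM$, a $\K$-derivation $\nabla:\cO\to\cM$ with kernel $\cA$, and an injective $\K$-linear map $\varphi:\cM\to\cM[w]$ such that
\begin{align}\label{semilinear}
\varphi(a\theta)=\varphi(a)\varphi(\theta),\qquad
\varphi(\nabla a)=\sum_{\alpha}w^{\alpha}\nabla S_{\alpha}a
\end{align}
for all $a\in\cO$ and $\theta\in\cM$.
\end{lemma}
\medskip

Iterates are defined as follows: $\varphi^{0}$ is the identity, and $\varphi^{t+1}\theta$ is obtained by applying $\varphi$, with $w=w_{t+1}$, to each coefficient of $\varphi^{t}\theta$. On $\cO$ this gives $\varphi^{t}p=p\circ\Phi_{t}$.

\pf Let $\Omega$ be the module of K\"ahler differentials of $\cO$ over $\K$. It is generated by $\dd x_{1},\dots,\dd x_{n}$. By its universal property,
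\begin{align*}
\varphi(a\,\dd p):=\varphi(a)\sum_{\alpha}w^{\alpha}\dd S_{\alpha}p
\end{align*}
defines a map $\Omega\to\Omega[w]$. Let $\cO\,\dd\cA$ be the submodule generated by the differentials of elements of $\cA$, and set
\begin{align*}
\cN_{0}:=\{\theta\in\Omega: a\theta\in\cO\,\dd\cA\text{ for some }0\ne a\in\cO\}.
\end{align*}
Then $\Omega/\cN_{0}$ is torsion-free. Comparing leading terms shows that polynomials over it form a torsion-free module over polynomials over $\cO$. In characteristic zero, $\dd p\in\cN_{0}$ if and only if $p$ is algebraic over $\cA$ \cite[Sec.~16.5]{Eisenbud}. By Lemma~\ref{lem_basic}(iv), this means $p\in\cA$.

If $a\theta\in\cO\,\dd\cA$ with $a\ne0$, then $\varphi(a)\varphi(\theta)\in\cN_{0}[w]$, because $\cA$ is closed under $S_{\alpha}$. Since $\varphi(a)\ne0$, we get $\varphi(\theta)\in\cN_{0}[w]$. So the submodules
\begin{align*}
\cN_{t}:=\{\theta\in\Omega:\varphi^{t}\theta\in\cN_{0}[w_{1},\dots,w_{t}]\}
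\end{align*}
increase with $t$. The same cancellation shows that each $\Omega/\cN_{t}$ is torsion-free. Let $\cN=\bigcup_{t}\cN_{t}$ and $\cM=\Omega/\cN$, and let $\nabla p$ be the class of $\dd p$.

We have $\theta\in\cN_{t+1}$ if and only if $\varphi\theta\in\cN_{t}[w]$. Hence $\varphi$ descends to an injective map on $\cM$. Finally, $\dd p\in\cN_{t}$ if and only if all coefficients of $\varphi^{t}p$ lie in $\cA$. By \eqref{nu}, this is equivalent to $p\in\cA$.
\eop

For the next three lemmas, suppose that $\cA\ne\cO$, so that $\cM\ne\{0\}$. We fix two sets of coordinates on $\cM$. First, as $\cM$ is finitely generated and torsion-free, there are $\cO$-linear maps $\ell_{1},\dots,\ell_{\kappa}:\cM\to\cO$ whose kernels intersect in $\{0\}$. Second, by Noether normalization, $\cO$ is a finite module over a polynomial subring $\K[\eta]$, $\eta=(\eta_{1},\dots,\eta_{r})$. We may therefore identify $\cM$ with a $\K[\eta]$-submodule of $\K[\eta]^{s}$ that spans $\K(\eta)^{s}$. This defines $\deg\theta$ and $\|\theta\|_{\pl}$ for $\theta\in\cM$.

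Let $\delta_{t}(\theta)$ be the degree of $\varphi^{t}\theta$ in $w_{1},\dots,w_{t}$. It is nondecreasing in $t$, because $\varphi$ is injective. The following lemma is the central estimate: a sensitivity of high degree in the state has high degree in the inputs.

\medskip
\begin{lemma}\label{lem_degree}
There is $c>0$ such that $\deg\theta\le c\,(\delta_{n}(\theta)+1)$ for all nonzero $\theta\in\cM$.
\end{lemma}

\pf The degree of a rational function will mean the degree of its numerator minus that of its denominator. Call a $\K[\eta]$-linear map $\psi:\cM\to\K(\eta)$ \emph{tame} if there is $c_{\psi}$ with $\deg\psi(\theta)\le c_{\psi}(\delta_{n}(\theta)+1)$ for all $\theta\neq0$. The tame maps form a $\K(\eta)$-subspace of the dual of $\K(\eta)^{s}$. We show that each nonzero $\theta_{*}\in\cM$ has $\psi(\theta_{*})\ne0$ for some tame $\psi$. After clearing denominators, the same then holds for every nonzero vector of $\K(\eta)^{s}$. So the subspace is the whole dual and contains the $s$ coordinate maps, which is the claim.

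Write $\mathbf{w}=(w_{1},\dots,w_{n})$. For $v\in\mathbb{Q}^{mn}$, let $z=\Phi_{n}(0,v)$ and
\begin{align*}
\iota_{z}:\cO\to\K[\mathbf{w}],\qquad \iota_{z}(a)=a(\Phi_{n}(z,\mathbf{w})).
\end{align*}
This map is injective on $\K[\eta]$ if and only if the Jacobian of $\iota_{z}(\eta)$ with respect to $\mathbf{w}$ has generic rank $r$. By Lemma~\ref{lem_basic}(i) that holds for $v=0$, and hence for all $v$ outside a proper algebraic set.

Some $\ell_{i}$ maps some coefficient of $\varphi^{n}\theta_{*}$ to a nonzero $a\in\cO$. Since $a^{[n]}\ne0$, we can fix $v$ such that $a(z)\ne0$ and $\iota_{z}$ is injective on $\K[\eta]$. Define $J:\cM\to\K[\mathbf{w}]$ by applying $\ell_{i}$ to the coefficients of $\varphi^{n}\theta$ and evaluating them at $z$. Then
\begin{align*}
J\theta_{*}\ne0,\quad \deg J\theta\le\delta_{n}(\theta),\quad J(b\theta)=\iota_{z}(b)J\theta
\end{align*}
for all $b\in\K[\eta]$.

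Regard $\K[\mathbf{w}]$ as a $\K[\eta]$-algebra through $\iota_{z}$, and invert the nonzero elements of $\K[\eta]$. The result is a finitely generated domain over $\K(\eta)$. By the Nullstellensatz, it has a maximal ideal that does not contain $J\theta_{*}$, and the residue field $\mathbb{L}$ is finite-dimensional over $\K(\eta)$. Choose a $\K(\eta)$-linear $\lambda:\mathbb{L}\to\K(\eta)$ with $\lambda(J\theta_{*})\ne0$.

Multiplication on $\mathbb{L}$ by each scalar entry of $\mathbf{w}$ is a fixed matrix over $\K(\eta)$. So $\lambda(\mathbf{w}^{\alpha})$ is the product of a fixed row, $|\alpha|$ of these matrices, and a fixed column. It follows that $\deg\lambda(g)\le c'(\deg g+1)$ for some $c'>0$ and all nonzero $g\in\K[\mathbf{w}]$. Thus $\psi=\lambda\circ J$ is tame.
\eop

\begin{lemma}\label{lem_block}
There is $L\ge n$ such that $\delta_{L}(\nabla p)\ge1$ for every $p\in\cO\setminus\cA$.
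\end{lemma}

\pf The $\K$-spaces $\mathcal{L}_{t}=\{\theta\in\nabla\cO:\delta_{t}(\theta)\le0\}$ decrease with $t$. By Lemma~\ref{lem_degree}, $\mathcal{L}_{n}$ is finite-dimensional. So $\mathcal{L}_{L}$ equals $\mathcal{L}:=\bigcap_{t}\mathcal{L}_{t}$ for some $L\ge n$, and it suffices to show $\mathcal{L}=\{0\}$.

If $\nabla p\in\mathcal{L}$, then \eqref{semilinear} gives $\nabla S_{\alpha}p=0$ for $\alpha\ne0$, and $\nabla S_{0}p\in\mathcal{L}$. Let $\mathbf{p}$ be a column of elements of $\cO$ such that the entries of $\nabla\mathbf{p}$ span $\mathcal{L}$. Then $\nabla S_{0}\mathbf{p}=M\nabla\mathbf{p}$ for a constant matrix $M$. Hence $S_{0}\mathbf{p}-M\mathbf{p}$ and all $S_{\alpha}\mathbf{p}$ with $\alpha\ne0$ have entries in $\cA$. By \eqref{shift},
\begin{align*}
\deg\mathbf{p}^{[t+1]}\le\max\{\deg\mathbf{p}^{[t]},D_{0}\}
\end{align*}
with $D_{0}$ independent of $t$. So $\mathbf{p}$ has entries in $\cA$, and $\nabla\mathbf{p}=0$.
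\eop

\subsection{The arithmetic estimate}
The last lemma bounds the growth of the coefficients of a sensitivity, at all places at once, in terms of its own degree.

\medskip
\begin{lemma}\label{lem_height}
Let $\xi$ be a finite list of variables. Let $J:\cM\to\K[\xi]^{s'}$ be $\K$-linear and satisfy $J(b\theta)=\pi(b)J\theta$ for $b\in\K[\eta]$. Here $\pi$ is a $\K$-algebra homomorphism into the $s'\times s'$ matrices over $\K(\xi)$, with $\pi(b)$ invertible for $b\ne0$. Then there are constants $c$ and $c_{\pl}\ge1$, with $c_{\pl}=1$ at almost all places, such that for $\theta\ne0$
\begin{align*}
\deg J\theta\le c\,(\deg\theta+1),\qquad
\|J\theta\|_{\pl}\le c_{\pl}^{\deg\theta+1}\|\theta\|_{\pl}.
\end{align*}
\end{lemma}

\pf Choose $0\ne\Delta\in\K[\eta]$ such that $\Delta\mathbf{e}_{i}\in\cM$ for the unit vectors $\mathbf{e}_{i}$, and set $g_{i}=\pi(\Delta)^{-1}J(\Delta\mathbf{e}_{i})$. Let $\theta=\sum b_{i\beta}\eta^{\beta}\mathbf{e}_{i}$ have degree $e$. Applying $J$ to $\Delta\theta$ gives $J\theta=\sum b_{i\beta}\pi(\eta)^{\beta}g_{i}$. If $q\in\K[\xi]$ is a common denominator of all $\pi(\eta_{k})$ and $g_{i}$, then
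\begin{align*}
q^{e+1}J\theta=\sum_{i,\beta}b_{i\beta}\,q^{e-|\beta|}\big(q\pi(\eta)\big)^{\beta}(qg_{i}).
\end{align*}
There are at most $s(e+1)^{r}$ terms. Each is $b_{i\beta}$ times a product of $e+1$ polynomial factors from a fixed finite list. So the right-hand side has degree $O(e+1)$ and norm at most $\tilde c_{\pl}^{\,e+1}\|\theta\|_{\pl}$. We can take $\tilde c_{\pl}=1$ at every non-archimedean place where the factors have integral coefficients. Now apply (P4) to each entry of $q^{e+1}J\theta$, and recall that $\|q\|_{\pl}=1$ at almost all places.
\eop

\begin{theorem}\label{thm_degree}(\emph{Finite degree of stable responses})
Under Assumption~\ref{ass_alg}, if system \eqref{sys} is BIBO stable, then for all $t$
\begin{align*}
\deg h^{[t]}\le\deg h^{[n]}\le d^{n}\deg h.
\end{align*}
\end{theorem}

\pf By Lemma~\ref{lem_basic}(ii), it is enough to show that the entries of $h$ lie in $\cA$. Suppose that an entry $p$ does not, and take $L$ from Lemma~\ref{lem_block}. The constants $C_{i}\geq 1$ and $C_{\pl}\geq1$ below do not depend on $k$ or $R$.

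\emph{Step 1: a sequence of leading coefficients.} Set $\theta_{0}=\nabla p\ne0$. Given $\theta_{k}$, let $e_{k}=\delta_{L}(\theta_{k})$, and let $\theta_{k+1}$ be a nonzero coefficient of a monomial of degree $e_{k}$ in $\varphi^{L}\theta_{k}$. By \eqref{semilinear}, every $\theta_{k}$ lies in $\nabla\cO$. Hence $e_{k}\ge1$ and
\begin{align*}
H_{k}:=e_{0}+\dots+e_{k-1}\ge k.
\end{align*}
Since $\delta_{n}\le\delta_{L}$, Lemma~\ref{lem_degree} gives $\deg\theta_{k}+1\le C_{1}e_{k}$.

Lemma~\ref{lem_height} applies to $\varphi^{L}:\cM\to\K[\eta,w_{1},\dots,w_{L}]^{s}$. Here $\pi(b)$ is multiplication by $\varphi^{L}(b)$, which is invertible for $b\ne0$ because $\cM$ is torsion-free. Using the lemma $k$ times, we obtain for $k\ge1$
\begin{align}\label{size}
\deg\theta_{k}\le C_{2}H_{k},\qquad\|\theta_{k}\|_{\pl}\le C_{\pl}^{H_{k}},
\end{align}
with $C_{\pl}=1$ at almost all places.

\emph{Step 2: a lower bound.} Embed $\cO$ in $\K[v]$, $v=(v_{1},\dots,v_{mn})$, by $a\mapsto a^{[n]}(v)$. Let $\ell$ be one of $\ell_{1},\dots,\ell_{\kappa}$. The derivation $\ell\circ\nabla$ of $\cO$ extends to $\K(v)$, since the characteristic is zero. So there are $q_{0}\ne0$ and $q_{1},\dots,q_{mn}$ in $\K[v]$ such that the map $J_{\ell}\theta:=q_{0}\cdot(\ell\theta)^{[n]}$ satisfies
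\begin{align}\label{deriv}
J_{\ell}(\nabla a)=\sum_{i}q_{i}\,\frac{\partial a^{[n]}}{\partial v_{i}},\qquad a\in\cO.
\end{align}
Lemma~\ref{lem_height} applies to each of these finitely many maps, with $\pi(b)=b^{[n]}$.

For each $k\geq1$, choose $\ell$ with $J_{\ell}\theta_{k}\ne0$. Let $\gamma_{k}\in\K$ be a nonzero coefficient of highest degree in this polynomial. By \eqref{size}, $\deg J_{\ell}\theta_{k}\le C_{3}H_{k}$. After enlarging finitely many $C_{\pl}$, we also have $|\gamma_{k}|_{\pl}\le C_{\pl}^{H_{k}}$ at every place. The product formula (P3) then gives
\begin{align}\label{lower}
|\gamma_{k}|\ge C_{4}^{-H_{k}}.
\end{align}

\emph{Step 3: an upper bound.} Apply $J_{\ell}$ to the coefficients of $\varphi^{kL}\theta_{0}$. By \eqref{semilinear} and \eqref{deriv}, the result is
\begin{align*}
\Theta_{k}=\sum_{i}q_{i}(v)\,\frac{\partial}{\partial v_{i}}\,p^{[kL+n]}(w_{1},\dots,w_{kL},v).
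\end{align*}
Let $R\ge1$, and restrict the variables to $w_{j}\in[-R,R]^{m}$ and $v\in[-1,1]^{mn}$. There $|p^{[kL+n]}|\le\rho(R)$. This polynomial has degree at most $d^{kL+n}\deg h$, so (P1) yields $|\Theta_{k}|\le C_{5}^{k}\rho(R)$.

As a polynomial in $w_{1},\dots,w_{L}$, $\Theta_{k}$ has degree at most $e_{0}$. One of its coefficients of degree $e_{0}$ is $J_{\ell}(\varphi^{(k-1)L}\theta_{1})$, written in the remaining variables. By (P2), that coefficient is bounded by $(2/R)^{e_{0}}C_{5}^{k}\rho(R)$. In turn, it has degree at most $e_{1}$ in $w_{L+1},\dots,w_{2L}$. After $k$ such steps,
\begin{align*}
|J_{\ell}\theta_{k}|\le(2/R)^{H_{k}}C_{5}^{k}\rho(R)\quad\text{on }[-1,1]^{mn}.
\end{align*}
One more use of (P2), together with $k\le H_{k}$, gives
\begin{align}\label{upper}
|\gamma_{k}|\le(C_{6}/R)^{H_{k}}\rho(R).
\end{align}
Fix $R>C_{4}C_{6}$. Since $H_{k}\to\infty$, the bounds \eqref{lower} and \eqref{upper} contradict each other for large $k$.
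\eop

The bound is attained by $x_{1}^{+}=w^{d}$, $x_{i+1}^{+}=x_{i}^{d}$, with $y$ a power of $x_{n}$.

\section{Exact Stability Conditions and Data-Driven Stabilization}\label{sec_sos}
A response of finite degree comes from a cascade of linear systems. We use this cascade to test stability and to build an SOS Lyapunov function, and then express the conditions through data.

\subsection{Cascade representation}
Let $\cH$ be the smallest $\K$-subspace of $\cO$ that contains $1$ and the entries of $h$ and is closed under all $S_{\alpha}$. Let $\cH_{0}$ consist of its elements that vanish at the origin. It is invariant under $S_{0}$.

Suppose that $\nu\le D$ on the entries of $h$. Then $\nu\le D$ on $\cH$ by \eqref{nu}, and $\cH$ is finite-dimensional by Lemma~\ref{lem_basic}(i). Choose a basis $\hat Z(x)=(z_{1},\dots,z_{D})$ of $\cH_{0}$, in possibly empty blocks, such that $z_{1},\dots,z_{j}$ span the elements with $\nu\le j$. By \eqref{phi} and \eqref{nu},
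\begin{equation}\label{cascade}
\begin{aligned}
z_{j}^{+}&=A_{j}z_{j}+r_{j}(z_{1},\dots,z_{j-1},w),\quad j=1,\dots,D,\\
y&=Cz,
\end{aligned}
\end{equation}
where $A_{j}$ and $C$ are constant and $r_{j}$ is polynomial with $r_{j}(0)=0$. This is a triangular form of the state-affine realization of \cite{Sontag79}. It holds at all states reachable from the origin, and on all of $\R^{n}$ if \eqref{sys} is accessible. The matrix $M$ defined by $S_{0}\hat Z=M\hat Z$ is block triangular with diagonal blocks $A_{j}$.

\medskip
\begin{theorem}\label{thm_bibo}(\emph{Test for BIBO stability})
Let Assumption~\ref{ass_alg} hold and set $D=d^{n}\deg h$. System \eqref{sys} is BIBO stable if and only if $\deg h^{[t^{*}(D)]}\le D$ and all matrices $A_{j}$ in \eqref{cascade} are Schur. In particular, BIBO stability of such systems is decidable.
\end{theorem}

\pf The degree condition gives \eqref{cascade} by Lemma~\ref{lem_basic}(iii). If all $A_{j}$ are Schur, induction on $j$ shows that bounded inputs give uniformly bounded $z_{j}$.

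Conversely, let \eqref{sys} be BIBO stable. The degree condition holds by Theorem~\ref{thm_degree}. By interpolation, $S_{\alpha}p$ is a finite linear combination of functions $p(F(\cdot,w))$ with $w\in[-1,1]^{m}$. So for every $p\in\cH_{0}$, the polynomials $p^{[t]}$ are bounded on $[-1,1]^{mt}$ uniformly in $t$. Their degree is at most $D$, so interpolation along rays gives the same for their homogeneous parts. By (P2), the sum of the squared coefficients of $p^{[t]}$ is bounded uniformly in $t$.

Up to renumbering, $(S_{0}^{k}p)^{[n]}$ consists of the monomials of $p^{[k+n]}$ that involve only $w_{k+1},\dots,w_{k+n}$. There is no constant term, so each monomial is counted for at most $n$ values of $k$. Hence $M^{k}\hat Z^{[n]}\to0$. The entries of $\hat Z^{[n]}$ are linearly independent, so $M^{k}\to0$.

All objects in the test are computed by finitely many exact operations with real algebraic numbers.
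\eop

\subsection{Exactness of the SOS relaxation}

\begin{theorem}\label{thm_iss}(\emph{Converse SOS theorem})
Let $F$ have real algebraic coefficients, and let system \eqref{sys} be accessible. The following are equivalent:
\begin{itemize}
\item[(i)] the system is BIBO stable with output $y=x$;
\item[(ii)] $\frac{\partial F}{\partial x}(0,0)$ is Schur and $\deg\Phi_{t}(0,\cdot)\le d^{n}$ for $t=t^{*}(d^{n})$;
\item[(iii)] the SOS program \eqref{sos} is feasible;
\item[(iv)] the system is ISS.
\end{itemize}
\end{theorem}

\pf Proposition~\ref{prop_sos} gives (iii)$\Rightarrow$(iv), and (iv)$\Rightarrow$(i) is immediate. Take $h(x)=x$ from now on.

(i)$\Rightarrow$(ii). By Theorem~\ref{thm_bibo}, the degree condition holds and $M$ is Schur. On $\R^{n}$ we have $\Phi_{k}(x,0,\dots,0)=CM^{k}\hat Z(x)$. Differentiating at $x=0$ shows that the powers of $\frac{\partial F}{\partial x}(0,0)$ tend to zero.

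(ii)$\Rightarrow$(iii). By Lemma~\ref{lem_basic}(iii), the cascade \eqref{cascade} holds on $\R^{n}$. Near the origin, $M^{k}\hat Z(x)=\hat Z(\Phi_{k}(x,0,\dots,0))\to0$. The values of $\hat Z$ on an open set span the whole space. So $M$ is Schur, and so is each $A_{j}$.

We need two rules for SOS polynomials $a$ and $b$. First, $a\sle b$ implies $a^{i}\sle b^{i}$. Second, if a binary form $f$ is nonnegative on the closed positive quadrant, then $f(a,b)$ is SOS. To see this, write the nonnegative binary form $f(\xi_{1}^{2},\xi_{2}^{2})$ as an SOS and average over the signs of $\xi_{1}$ and $\xi_{2}$. This gives $f(a,b)=f_{0}+af_{1}+bf_{2}+abf_{3}$, where each $f_{i}$ is an SOS of polynomials in $a$ and $b$. In particular, for $0\le\lambda<\lambda'<1$, $i\geq1$ and large $c$,
\begin{equation}\label{young}
\begin{aligned}
(\lambda a+b)^{i}&\sle\lambda'a^{i}+c\,b^{i},\\
(a+b)^{i}&\sle c\,(a^{i}+b^{i}).
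\end{aligned}
\end{equation}

Below, $\sigma$ stands for a polynomial in $|w|^{2}$ with nonnegative coefficients and no constant term, which may change from line to line. Starting from $U_{0}=0$, we construct SOS polynomials $U_{j}(z_{1},\dots,z_{j})$ with $U_{j}(0)=0$ and numbers $\lambda_{j}\in[0,1)$ such that
\begin{align}\label{induct}
\sum_{i\le j}|z_{i}|^{2}\sle U_{j},\qquad U_{j}^{+}\sle\lambda_{j}U_{j}+\sigma.
\end{align}
Choose $P_{j}\succ0$ with $P_{j}^{-1}\succeq I$ and $P_{j}^{-1}\succ A_{j}^{\top}P_{j}^{-1}A_{j}$, and let $V_{j}=z_{j}^{\top}P_{j}^{-1}z_{j}$. Comparing quadratic forms in $(z_{j},r_{j})$ gives $V_{j}^{+}\sle\lambda V_{j}+c|r_{j}|^{2}$ for some $\lambda\in[0,1)$ and $c>0$.

Let $e\ge1$ bound the degree of $r_{j}$, and set $W=\sum_{i=1}^{e}U_{j-1}^{i}$. Since $r_{j}(0)=0$, expanding in monomials gives
\begin{align*}
|r_{j}|^{2}\sle c'\sum_{i=1}^{e}\big(U_{j-1}+|w|^{2}\big)^{i}.
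\end{align*}
By \eqref{young} and the induction hypothesis,
\begin{align*}
V_{j}^{+}\sle\lambda V_{j}+c''W+\sigma,\qquad W^{+}\sle\lambda'W+\sigma
\end{align*}
with $\lambda'<1$. Choose $\mu\ge1$ such that $\lambda'+c''/\mu<1$. Then $U_{j}=V_{j}+\mu W$ satisfies \eqref{induct}.

Finally, $x=C\hat Z(x)$ gives $|x|^{2}\sle\|C\|^{2}U_{D}(\hat Z(x))$. So a large multiple of $U_{D}(\hat Z(x))$ solves \eqref{sos}.
\eop

\subsection{Data-driven stabilization}
Consider the discrete-time counterpart of the plant in \cite{Guo20},
\begin{align}\label{plant}
x^{+}=AZ(x)+Bu+Ew.
\end{align}
Here $Z(x)$ is a known vector of distinct nonconstant monomials, $E$ is known, and $A$ and $B$ are unknown. An experiment with $w=0$ provides
\begin{align*}
U_{0,1,T}&:=\begin{bmatrix}u(0)&\cdots&u(T-1)\end{bmatrix},\\
\mathcal{Z}_{0,T}&:=\begin{bmatrix}Z(x(0))&\cdots&Z(x(T-1))\end{bmatrix},\\
X_{1,T}&:=\begin{bmatrix}x(1)&\cdots&x(T)\end{bmatrix}.
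\end{align*}
A plant $(A',B')$ is \emph{consistent} if $X_{1,T}=A'\mathcal{Z}_{0,T}+B'U_{0,1,T}$.

\medskip
\begin{assumption}\label{ass_data}
The entries of the data and of $E$ are real algebraic numbers.
\end{assumption}
\medskip

Call a polynomial controller $u=k(x)$ \emph{admissible} if it has real algebraic coefficients, $k(0)=0$, and its closed loop with \eqref{plant} is accessible. If $\operatorname{im}B\subset\operatorname{im}E$, as for actuator disturbances, feedback does not change the reachable set. Accessibility is then a property of the plant alone.

\medskip
\begin{theorem}\label{thm_data}(\emph{Exact data-driven conditions})
Let Assumption~\ref{ass_data} hold.
\begin{itemize}
\item[(i)] An admissible controller $k$ makes every consistent plant ISS if and only if there is a polynomial vector $g$ with $g(0)=0$ such that
\begin{align}\label{param}
\mathcal{Z}_{0,T}\,g(x)=Z(x),\qquad U_{0,1,T}\,g(x)=k(x),
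\end{align}
and \eqref{sos} is feasible for $F(x,w)=X_{1,T}\,g(x)+Ew$.
\item[(ii)] Given $Z$, $E$, the data and a bound on $\deg k$, an algorithm decides whether such an admissible controller exists, and returns one if it does.
\end{itemize}
\end{theorem}

\pf As in \cite{DDC,Guo20}, the identities \eqref{param} imply that every consistent closed loop equals $X_{1,T}g(x)+Ew$. Sufficiency in (i) then follows from Proposition~\ref{prop_sos}.

For necessity we adapt an argument from the linear case \cite{vW}. Let
\begin{align*}
\Gamma=\begin{bmatrix}\mathcal{Z}_{0,T}\\U_{0,1,T}\end{bmatrix},\qquad
\chi(x)=\begin{bmatrix}Z(x)\\k(x)\end{bmatrix}.
\end{align*}
Suppose that $\chi(\bar x)\notin\operatorname{im}\Gamma$ for some $\bar x$, which is then nonzero. Choose $a$ with $a^{\top}\Gamma=0$ and $a^{\top}\chi(\bar x)=1$. The plant $[A\;\;B]+ba^{\top}$ is consistent for every $b$. For $b=\bar x-[A\;\;B]\chi(\bar x)$, its undisturbed closed loop has the equilibrium $\bar x$, contradicting ISS. Hence $g=\Gamma^{\dagger}\chi$ solves \eqref{param}. This $g$ has algebraic coefficients, so Theorem~\ref{thm_iss} shows that \eqref{sos} is feasible.

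For (ii), let $d$ be the larger of $\deg Z$ and the given bound. By the above, it suffices to search over $g$ with $\deg g\le d$. The conditions $g(0)=0$ and $\mathcal{Z}_{0,T}g=Z$, and the bound on $\deg(U_{0,1,T}g)$, are linear in the coefficients of $g$. The rank condition of Remark~\ref{rem_acc} and the test in Theorem~\ref{thm_iss}(ii) are semialgebraic in them. Together they define a computable semialgebraic set over the real algebraic numbers, whose algebraic points give exactly the required controllers. Emptiness of such a set is decidable, and an algebraic point can be computed when it is nonempty \cite{BPR}.
\eop

\subsection{Discussion}
\begin{enumerate}
\item \emph{On the Lyapunov function}: The design in \cite{Guo20} uses $Z(x)^{\top}P^{-1}Z(x)$ with $P$ constant, and a state-dependent $P$ is discussed there as a remedy for infeasibility. Under the hypotheses of Theorem~\ref{thm_iss}, constant matrices suffice. The Lyapunov function is a polynomial in the forms $z_{j}^{\top}P_{j}^{-1}z_{j}$. What has to change is the vector: $\hat Z(x)$ is computed from the closed loop, and its entries need not be monomials.
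\medskip

\item \emph{On the assumptions}: Accessibility cannot be dropped from Theorem~\ref{thm_iss}. The system $x_{1}^{+}=x_{1}/2$, $x_{2}^{+}=x_{1}x_{2}+w$ is ISS, as its explicit solution shows. Yet \eqref{sos} would give $|\Phi_{t}(x,0,\dots,0)|^{2}\le V(x)$, while this iterate has degree $t+1$. As for Assumption~\ref{ass_alg}, it is not needed when $\rho(R)$ is bounded by a polynomial in $R$. In that case finite degree is immediate, and the cascade and the SOS certificate follow as above with $\K=\R$.
\medskip

\item \emph{Computation and noise}: For a fixed controller, \eqref{sos} is convex. It is not jointly convex in $V$ and $g$. The horizon $t^{*}$ is very large, and Theorem~\ref{thm_data}(ii) relies on quantifier elimination, so the algorithms establish decidability and are not meant to be efficient. The degree test consists of exact polynomial identities, and our results do not cover noisy data.
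\end{enumerate}

\section{Example}\label{sec_example}
Consider the plant
\begin{align*}
x_{1}^{+}=x_{2}+x_{1}^{2},\qquad x_{2}^{+}=u+w,
\end{align*}
with $Z(x)=[x_{2}\;\;x_{1}^{2}]^{\top}$ and $E=[0\;\;1]^{\top}$. The input cannot cancel the term $x_{1}^{2}$ directly. An experiment from $x(0)=[1\;\;0]^{\top}$ with $U_{0,1,T}=[-1\;\;1\;\;0]$ gives
\begin{align*}
\mathcal{Z}_{0,T}=\begin{bmatrix}0&-1&1\\1&1&0\end{bmatrix},\qquad
X_{1,T}=\begin{bmatrix}1&0&1\\-1&1&0\end{bmatrix}.
\end{align*}
For every $k$ with $k(0)=0$, the identities \eqref{param} are solved by
\begin{align*}
g=\tfrac12\begin{bmatrix}x_{1}^{2}-k&x_{1}^{2}+k&2x_{2}+x_{1}^{2}+k\end{bmatrix}^{\top}.
\end{align*}
The closed loop is accessible by Remark~\ref{rem_acc}. With $\zeta=x_{2}+x_{1}^{2}$ and $f(x_{1},\zeta)=k+\zeta^{2}$, it reads
\begin{align*}
x_{1}^{+}=\zeta,\qquad\zeta^{+}=f(x_{1},\zeta)+w.
\end{align*}

Theorem~\ref{thm_degree} determines all admissible ISS controllers, of any degree. Under ISS, $\nu(x_{1})=\nu(\zeta)=D$ with $1\le D<\infty$. The top form $\bar x_{1}$ is $\bar\zeta$ delayed by one step. So the most recent input in $\bar\zeta$ does not appear in $\bar x_{1}$, and the two forms are algebraically independent. Hence $\nu(f)=D\deg f$. Since $\nu(f)\le D$ by \eqref{nu}, $f$ is linear. The admissible ISS controllers are therefore exactly
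\begin{align*}
u=-\zeta^{2}+a\zeta+bx_{1},
\end{align*}
where $a$ and $b$ are real algebraic numbers and both roots of $\lambda^{2}-a\lambda-b$ lie in the open unit disc.

For $a=b=0$, take $V=x_{1}^{2}+2x_{1}^{4}+3\zeta^{2}+2\zeta^{4}$. Then
\begin{align*}
V-|x|^{2}&=(\zeta+x_{1}^{2})^{2}+\zeta^{2}+2\zeta^{4},\\
V-V^{+}-|x|^{2}+3w^{2}+2w^{4}&=(\zeta+x_{1}^{2})^{2},
\end{align*}
which is the certificate \eqref{sos}.

\section{Conclusions and Future Work}\label{sec_conclusion}
For discrete-time polynomial systems with real algebraic coefficients, BIBO stability from an equilibrium forces the response to have finite degree, and it can be decided. If the system is also accessible, the SOS relaxation of ISS loses nothing, and the same holds for its form based on noise-free algebraic data. We have not settled whether Theorem~\ref{thm_degree} holds for arbitrary real coefficients, or whether the design problem is decidable without a bound on the controller degree. Other open questions are a convex form of the design, and the decidability of global asymptotic stability for polynomial maps with no input.

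\end{document}
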